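# Network Topology and the Integrality Gap of Multi-level Network Design

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how the topology of a network limits the quality of the flow-based linear programming bound for the Multi-level Network Design (MLND) problem. We consider undirected networks with any number of levels, nonnegative fixed costs that are nondecreasing in the facility type, and no flow costs. We show that the integrality gap is at most $9(w+1)$ on networks of pathwidth $w$, and that linear growth in $w$ is unavoidable. Treewidth and planarity give no such guarantee. On planar networks of treewidth three, built from nested Wheatstone bridges with nonproportional costs, the gap reaches $\Theta(\log n)$, the largest order possible on any $n$-node network. Finally, we prove that a network has no gap for any choice of levels and costs if and only if each of its blocks is series-parallel or is the complete graph on four nodes.

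Keywords: Network design, priority Steiner trees, integrality gap, pathwidth, series-parallel graphs

## 1. Introduction

This paper studies the linear programming bound for the **Multi-level Network Design (MLND)** problem of Balakrishnan, Magnanti and Mirchandani [1991]. Each node has a level, and each edge can carry one of $L$ facility types. We seek a cheapest design that joins every node to a root through facilities good enough for that node. The case with two levels and two primary nodes is the **Hierarchical Network Design (HND)** problem of Current, ReVelle and Cohon [1986].

Balakrishnan et al. strengthen an undirected flow model with commodity-pair forcing constraints and show that it then matches a directed model. The new constraints close the integrality gap in their six-node example, and they report gaps within 0.9% on large test problems. Planners often know the candidate network long before they know its costs or service levels. It is therefore natural to ask: *on which networks can we trust this bound, whatever the costs and however many levels there are?*

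For a single level, Prodon, Liebling and Gröflin [1985] and Goemans [1994] showed that the directed relaxation is exact on series-parallel graphs. Balakrishnan, Magnanti and Mirchandani [1996] analyze gaps for two levels. With many levels, the problem is also called the priority Steiner tree problem. Charikar, Naor and Schieber [2004] gave a logarithmic approximation, and Chuzhoy, Gupta, Naor and Sinha [2008] proved superconstant hardness of approximation. Recently, Gholami and Hajiaghayi [2026] proved that the natural undirected relaxation has worst-case gap $\Theta(\log h)$ with $h$ terminals. That result concerns unrestricted graphs. We know of no earlier work that determines how the many-level gap depends on topology.

The paper is organized as follows. Section 2 presents the formulation and a normal form for its solutions. Section 3 contains our main results: the worst-case gap is linear in the pathwidth, and it is already logarithmic on planar graphs of treewidth three. Section 4 identifies exactly which networks never have a gap. They include all graphs of treewidth two, so the treewidth of our examples cannot be lowered. Section 5 offers concluding remarks.

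## 2. Modeling the Multi-level Problem

Let $G=(N,E)$ be a connected simple graph with $n$ nodes. We number the facility types $1,\dots,L$ so that *larger is better*, reversing the order of Balakrishnan et al. [1991]. Edge $e$ has costs $0=c_e^0\le c_e^1\le\dots\le c_e^L$. Node $k$ has a level $\pi(k)\in\{0,\dots,L\}$, and the root $o$ is a node of highest level.

A *design* gives each edge a type in $\{0,\dots,L\}$, where 0 means no facility. The *grade* of a path is the smallest type on it. A design is feasible if every node $k$ with $\pi(k)\ge1$ is joined to $o$ by a path of grade at least $\pi(k)$. Let $Z^*$ be the least cost of a feasible design.

Nodes of level 0 are *optional*. To recover the original model, in which every node must be spanned, add one bottom level with zero costs. This changes neither $Z^*$ nor the bound below.

### 2.1 The Directed Formulation

Replace each edge by two opposite arcs with the same costs. Let $z^\ell_{ij}$ indicate that arc $(i,j)$ has type at least $\ell$, and let $\delta^-(X)$ be the set of arcs entering $X$. By the max-flow min-cut theorem, the relaxation of the directed flow-based formulation is:

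**[LDF]**

$$Z_{LP}=\min\ \sum_{(i,j)}\sum_{\ell=1}^L (c^\ell_{ij}-c^{\ell-1}_{ij})\,z^\ell_{ij}\tag{2.1}$$

subject to

*Cut constraints:*
$$z^{\pi(k)}(\delta^-(X))\ge1\quad\text{for all } X\subseteq N\setminus\{o\}\text{ and } k\in X \text{ with }\pi(k)\ge1,\tag{2.2}$$

*Nesting constraints:*
$$1\ge z^1_{ij}\ge\dots\ge z^L_{ij}\ge0\quad\text{for all arcs }(i,j).\tag{2.3}$$

For two levels, $z^2$ is the primary arc variable and $z^1$ is the sum of the primary and secondary variables. The upper bounds do not affect the optimal value. The *integrality gap* is $Z^*/Z_{LP}$.

### 2.2 Trimmed Solutions

Add an artificial node $o'$ and an arc $(o',o)$ of capacity 1 at every level. Call $z$ *trimmed* if, for every level $\ell$ and node $v\in N$, the capacities $z^\ell$ support an $o'$–$v$ flow of value $z^\ell(\delta^-(v))$. In particular, $z^\ell(\delta^-(v))\le1$.

**Claim:** *For every feasible solution $z$ of [LDF] there is a trimmed feasible solution $z'\le z$.*

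**Proof:** See Appendix 1.

For one level this is the flame theorem of Lovász [1973], in the fractional form of Joó [2021]. We apply Joó's trimming step to all levels at once.

A *piece* is a subgraph $H$ with two distinguished nodes $u,v$, its *poles*. Its other nodes are *inner*. We require that $H$ contain every edge of $G$ at an inner node, and that $o$ not be inner. Let $m=m(H)$ be the highest level of an inner node, or 0 if there is none. For a pole $v$, let $t_v^\ell$ be the $z^\ell$-capacity of the arcs of $H$ entering $v$. Let $s_v^\ell$ be that of all other arcs entering $v$, including the artificial arc.

**Lemma 1:** *For a trimmed feasible solution and any piece, with its poles in either order,*

*(a) $t_v^\ell\le s_u^\ell$ for all $\ell$;*

*(b) $t_v^1+s_v^1\le1$; and*

*(c) $s_u^m+s_v^m\ge1$ if $m\ge1$.*

**Proof:** For (a), take a flow on simple $o'$–$v$ paths that saturates all arcs entering $v$. If a path ends with an arc of $H$, its maximal final segment in $H$ starts at $u$ and is preceded by an arc outside $H$. Part (b) is the bound on the capacity entering $v$. Part (c) is immediate if $o$ is a pole. Otherwise, apply (2.2) to the node set of $H$. ♦

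### 2.3 The Undirected Formulations

The enhanced undirected model has nested edge variables $y^\ell_{ij}\in[0,1]$, unit flows $f^k$, and the commodity-pair constraints
$$f^k_{ij}+f^h_{ji}\le y_{ij}^{\min(\pi(k),\pi(h))}.$$

Balakrishnan et al. [1991] show for two levels that its relaxation has value $Z_{LP}$. Their transformation works for every $L$. In one direction, set $z^\ell_{ij}=\max\{f^k_{ij}:\pi(k)\ge\ell\}$. In the other, trim $z$ and set $y^\ell_{ij}=z^\ell_{ij}+z^\ell_{ji}$. This sum is at most 1 by Lemma 1(a) and (b), applied to a single edge. All our gap results therefore hold for the enhanced model as well.

## 3. Worst-case Analysis of the Linear Programming Bound

Given an optimal $z$, write $y_e^\ell=z^\ell_{ij}+z^\ell_{ji}$ for $e=\{i,j\}$, and let $C_e$ be the contribution of $e$ to (2.1). By nesting,
$$c_e^\ell\,y_e^\ell\le C_e\quad\text{for every }\ell.\tag{3.1}$$

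Two known upper bounds apply to every network.

(i) The undirected cut relaxation of the Steiner tree problem has gap at most 2 (Goemans and Bertsimas [1993]). Rounding each level separately and using (3.1) gives $Z^*\le2L\,Z_{LP}$.

(ii) The undirected flow relaxation of the priority Steiner tree problem has gap $O(\log n)$ (see Gholami and Hajiaghayi [2026], Theorem 5.2). Treating the facility types as parallel edges gives $Z^*\le O(\log n)\,Z_{LP}$.

### 3.1 An Upper Bound in Terms of Pathwidth

A *path decomposition* of width $w$ is a sequence of node sets, called bags, each of size at most $w+1$. Every edge lies within some bag, and the bags containing any given node form a nonempty interval. Consequently, the bags that meet a connected subgraph also form an interval. The *pathwidth* of a graph is the least possible width.

Our heuristic connects the nodes one at a time. It also buys two extra paths, which use up a node from every bag in the region that it charges. The observation that a path crossing a decomposition lowers its width also underlies the embeddings of Abraham, Filtser, Gupta and Neiman [2022].

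**Theorem 1:** *If $G-o$ has pathwidth at most $w$, then $Z^*\le9(w+1)Z_{LP}$, for any number of levels.*

**Proof:** Fix a path decomposition of $G-o$. Give each edge $e$ a *position* $p(e)$, the index of a bag containing all its endpoints other than $o$.

Process the nodes of positive level in nonincreasing order of level. We maintain a set $R$, initially $\{o\}$, of nodes already joined to the root with grade at least the current level. Let $k\notin R$ be the next node, and let $\ell=\pi(k)$.

Decompose a unit $o$–$k$ flow within $z^\ell$ into simple paths. Read each path from $k$, and stop it at its first node in $R$. These paths have total weight 1, and those using edge $e$ have weight at most $y_e^\ell$.

Given an interval $J$ of indices, say that a path *leaves $J$ on the right* if it has an edge positioned outside $J$ and its first such edge is positioned to the right of $J$. Define leaving on the left in the same way.

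Start with $J=\{b\}$, where bag $b$ contains $k$. As long as the paths leaving $J$ on some side have weight at least $1/3$, extend $J$ by one index on that side. When this process stops, consider three families:

(i) the paths that do not leave the final interval $J$;

(ii) if $J$ was ever extended to the right, the paths that caused the last such extension, each cut off just before the edge by which it left the interval at that time; and

(iii) the corresponding family on the left.

Each of these families has weight at least $1/3$ and uses only edges positioned in the final $J$. By averaging and (3.1), its cheapest member has type-$\ell$ cost at most
$$3\sum_{e:\,p(e)\in J}c_e^\ell y_e^\ell\ \le\ 3\sum_{e:\,p(e)\in J}C_e .$$

Install type $\ell$ on the cheapest member of each family, and add the nodes of these paths to $R$. All of the paths contain $k$, and the first reaches the old $R$, so the invariant holds. This step costs at most $9\sum_{p(e)\in J}C_e$.

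We claim that every bag indexed by $J$ gains a new node of $R$. Bag $b$ gains $k$. The path chosen from family (ii) avoids the old $R$, because the cut removed its only node in $R$. It contains $k$, and it ends at an endpoint of an edge positioned at or beyond the right end of $J$. It therefore meets every bag from $b$ to the right end of $J$. The left side is symmetric.

Hence each index belongs to the final interval of at most $w+1$ steps. The total cost is at most $9(w+1)\sum_eC_e$. ♦

Given the decomposition, this procedure takes polynomial time.

### 3.2 Worst-case Examples: Nested Wheatstone Bridges

**Theorem 2:** *For every $L\ge1$ there is an instance with $L$ levels, together with optional nodes, such that*
$$Z^*/Z_{LP}\ge(L+1)/4 .$$
*Its graph is planar, has treewidth at most 3, and has $2^{O(L)}$ nodes. Moreover, $G-o$ has pathwidth at most $10L-5$.*

Alternating free attachments along a costly path appear in Chuzhoy et al. [2008] and in Gholami and Hajiaghayi [2026], and our overlap estimate resembles the charging argument of the latter. Here, however, no terminal is given many attachments at once. Instead, each generation of four-node bridges triples the number of times that a route crosses a cut. This is what keeps the treewidth at three.

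**Proof:** Let $\kappa\ge1$ be the least integer with $3^\kappa\ge2L$. Put $M=2\cdot3^\kappa$ and $D=L+\kappa-1$. Then $4L\le M<12L$ and $D\le2L-1$.

*The network.* Join $o$ to a node $q$ by $M$ internally disjoint *routes*. Each route has $6^D$ edges of length $6^{-D}$. A route edge costs its length for every positive type. The nodes $o$ and $q$ have generation 0.

The routes are the *0-segments*. For $h=1,\dots,D$, divide each $(h-1)$-segment into six equal *$h$-segments* at nodes $p_0,\dots,p_6$, where $p_0$ and $p_6$ are its ends. Add the four *chords*
$$p_0p_2,\qquad p_1p_3,\qquad p_3p_5,\qquad p_4p_6 .$$
These chords and the nodes $p_1,\dots,p_5$ have generation $h$, and we call $p_3$ a *center*. The chords group the seven nodes into the classes
$$\{p_0,p_2\},\qquad\{p_1,p_3,p_5\},\qquad\{p_4,p_6\}.\tag{3.2}$$
Three subsegments join the first class to the second, and three join the second to the third.

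A center of generation $j\le L$ has level $L+1-j$. All other nodes except $o$ are optional. A chord of generation $h$ is free for types up to $L+\kappa-h$, and costs $M$ for higher types. Thus a center of generation $j$ can use, at no cost, exactly the chords of generation at most $j+\kappa-1$.

*Topology.* The graph has $2+M(6^D-1)$ nodes. It is a subgraph of a graph built from the edge $oq$ as follows. For each segment being divided, glue a triangle $p_0p_3p_6$ onto the edge $p_0p_6$. Then glue a complete graph on four nodes onto each of $p_0p_3$ and $p_3p_6$. Gluing along an edge preserves planarity and treewidth at most 3.

For the pathwidth, list the route edges in order, one route after another. The bag for an edge consists of $q$ and the five inner division nodes of each of the $D$ divided segments containing that edge. This is a path decomposition of $G-o$ of width $5D\le10L-5$.

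*Upper bound on $Z_{LP}$.* Give both arcs of each route edge capacity $1/M$ at all levels. Give both arcs of a chord capacity 1 at the levels where it is free, and 0 at the others. This solution costs 2.

Let $X\not\ni o$ contain a center of generation $j\le L$, and put $i=j+\kappa-1$. If a chord of generation at most $i$ crosses $X$, then (2.2) holds. Suppose that none does. We show that at least $M$ route edges cross $X$.

If $X$ separates the ends of an $h$-segment with $h<i$, then by (3.2) it separates the ends of at least three subsegments. By induction, any $h$-segment with $h\le i$ and separated ends contains at least $3^{i-h}$ crossing edges.

Let $h\le j$ be the least generation of a node in $X$. If $h=0$, then $q\in X$ and all $M$ routes cross $X$. Otherwise, consider the $(h-1)$-segment in which such a node was created. Its ends are outside $X$, so among its seven division nodes $X$ contains exactly the middle class of (3.2). All six subsegments have separated ends, which gives at least $6\cdot3^{i-h}\ge M$ crossing edges. Hence $Z_{LP}\le2$.

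*Lower bound on $Z^*$.* A design that pays for a chord costs at least $M$, so consider a feasible design that does not. Fix $j\le L$, and again put $i=j+\kappa-1$.

Define a *skeleton* of an $i$-segment to be the whole segment. For $h<i$, a skeleton of an $h$-segment is the union of skeletons of two of its six subsegments. A skeleton thus occupies a fraction $3^{-(i-h)}$ of its $h$-segment.

A segment, together with the chords created inside it, meets the rest of the graph only at its ends. Any path that traverses this subgraph from end to end, using no chord of generation above $i$, contains a skeleton. For an $i$-segment this is clear. For a larger segment, the path must change class in (3.2) at least twice. It therefore traverses the subgraphs of two different subsegments, and induction applies.

The path serving a center of generation $j$ must enter that center's class, so it traverses the subgraph of one of the six adjacent $j$-segments. Hence, in every $(j-1)$-segment, the design contains a skeleton of some $j$-segment. Choose one in each, and let $F_j$ be their union. Write $|\cdot|$ for length. The set $F_j$ occupies a fraction
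$$\tfrac16\,3^{-(\kappa-1)}=1/M$$
of every $(j-1)$-segment, so $|F_j|=1$.

The $h$-segments that share an edge with $F_j$ have total length $\frac M6\,3^{-(h-j)}$ if $j\le h\le i$, and total length 1 if $h\ge i$. For $j'>j$, the set $F_{j'}$ occupies a fraction $1/M$ of each $(j'-1)$-segment. Taking $h=j'-1$ gives
$$|F_j\cap F_{j'}|\le\max\{\tfrac16\,3^{-(j'-1-j)},\ 1/M\}.$$
The sum of these overlaps over $j<j'$ is at most $\frac14+\frac LM\le\frac12$. Each of $F_2,\dots,F_L$ therefore adds length at least $1/2$ to the union of its predecessors. Hence $Z^*\ge(L+1)/2$. ♦

**Corollary:** *When levels and costs are unrestricted:*

*(a) the worst-case gap over instances in which $G-o$ has pathwidth at most $w$ lies between $(w+1)/40$ and $9(w+1)$; and*

*(b) the worst-case gap over planar graphs with treewidth at most 3 and at most $n$ nodes is $\Theta(\log n)$.*

For the lower bound in (a), take $L=\lfloor(w+5)/10\rfloor$. When $w<5$ it is trivial.

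### 3.3 Worst-case Examples: Outerplanar Networks with a Root

A simpler example shows that the gap is unbounded even when $G-o$ is outerplanar. It is a variant of the single-path construction of Gholami and Hajiaghayi [2026], with the scales far enough apart that the chords do not cross.

**Proposition:** *For every $L$ and $\varepsilon>0$, some instance with $L$ levels, optional nodes, and outerplanar $G-o$ has gap at least $L/2-\varepsilon$.*

**Proof:** Let $M$ be even. Take a path of $M^L$ edges, each costing 1 for every positive type, as the only 0-segment. For $j=1,\dots,L$, divide each $(j-1)$-segment into $M$ equal $j$-segments at nodes $p_0,\dots,p_M$. Add the chords $p_1p_3,p_3p_5,\dots,p_{M-3}p_{M-1}$, and join $p_0,p_2,\dots,p_M$ to $o$ unless they are already joined. The new edges are free up to type $L+1-j$ and cost $M^L$ otherwise. Give $p_1$ level $L+1-j$. The remaining path nodes are optional. No two chords cross, so $G-o$ is outerplanar.

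Each of the $M$ subsegments can carry $1/M$ units from the root toward $p_1$. Thus $Z_{LP}\le2M^{L-1}$.

A design that pays only for path edges must buy a whole $j$-segment in every $(j-1)$-segment. By induction, at most $(M-1)^j$ of the $j$-segments are not wholly bought. Hence $Z^*\ge M^L-(M-1)^L$, and the ratio of the two bounds tends to $L/2$ as $M$ grows. ♦

## 4. Networks with No Integrality Gap

A *directed design* $g$ assigns types to arcs, and its feasibility is defined by directed paths from $o$. Call $z$ *roundable* if some random feasible directed design satisfies
$$\Pr[g_{ij}\ge\ell]\le z^\ell_{ij}\quad\text{for all arcs }(i,j)\text{ and all }\ell.\tag{4.1}$$
The expected cost of $g$ is then at most the cost of $z$, even if opposite arcs have different costs.

### 4.1 Series-parallel Networks

A *two-terminal series-parallel* graph is built from single edges by series and parallel compositions. The next lemma extends the single-level theorem of Prodon et al. [1985] and Goemans [1994].

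**Lemma 2:** *If $G$ is two-terminal series-parallel with poles $o$ and $q$, then every feasible $z$ is roundable.*

**Proof:** By the Claim, assume that $z$ is trimmed. Every graph in the series-parallel construction of $G$ is a piece.

A *scenario* for a piece $H$ with poles $(u,v)$ is a vector $(S_u,S_v,T_u,T_v)\in\{0,\dots,L\}^4$. We think of $S_u$ as the grade supplied to $u$ from outside, and of $T_v$ as the grade that $H$ must carry from $u$ to $v$. A directed design on $H$ *serves* the scenario if:

- it has a $u$–$v$ path of grade at least $T_v$ when $T_v>0$, and a $v$–$u$ path of grade at least $T_u$ when $T_u>0$; and
- every inner node $k$ of positive level is reached, with grade at least $\pi(k)$, from a pole $p$ with $S_p\ge\pi(k)$.

Let $\theta$ be uniform on $(0,1)$. Define the *standard scenario* by requiring, for each $\ell\ge1$,
$$S_u\ge\ell\iff\theta<s_u^\ell,\qquad T_v\ge\ell\iff\theta<t_v^\ell,$$
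$$S_v\ge\ell\iff1-\theta<s_v^\ell,\qquad T_u\ge\ell\iff1-\theta<t_u^\ell .$$
By Lemma 1, with probability one,
$$T_v\le S_u,\qquad T_u\le S_v,\tag{4.2}$$
$$\max(S_u,S_v)\ge m,\qquad T_v>0\Rightarrow S_v=T_u=0,\qquad T_u>0\Rightarrow S_u=T_v=0.\tag{4.3}$$

We prove the following statement by induction on $H$.

> Every random scenario that satisfies (4.3) and has the four standard marginal distributions can be served by a jointly distributed design on $H$ that satisfies (4.1).

It suffices to treat the standard scenario. Indeed, whether a design serves a scenario is unchanged if $S_u$ and $S_v$ are truncated at $m$. Under (4.3), the truncated scenarios have the following probabilities:

- $(m,0,0,\lambda)$ with $\lambda>0$ has probability $\Pr[T_v=\lambda]$;
- $(m,d,0,0)$ with $0<d<m$ has probability $\Pr[S_v=d]$; and
- $(m,0,0,0)$, when $m>0$, has probability $\Pr[S_v=0]-\Pr[T_v>0]$.

The mirror images are similar, and $(m,m,0,0)$ takes the remaining probability. The marginals therefore determine the distribution of the truncation. Once the standard scenario is served, we can serve any other such scenario by drawing the design from its conditional distribution given the truncation.

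*Single edge.* Give arc $(u,v)$ type $T_v$ and arc $(v,u)$ type $T_u$.

*Series composition.* Let $H_1$ have poles $(u,x)$ and let $H_2$ have poles $(x,v)$. Use the same $\theta$ for all three pieces. Every edge at $x$ belongs to $H_1$ or $H_2$, so their standard scenarios are
$$(S_u,\beta,T_u,\alpha)\quad\text{and}\quad(\alpha,S_v,\beta,T_v),$$
where $\alpha\ge\ell$ exactly when $\theta<t_x^\ell(H_1)$, and $\beta\ge\ell$ exactly when $1-\theta<t_x^\ell(H_2)$.

By (4.2), $T_v\le\alpha\le S_u$ and $T_u\le\beta\le S_v$. Constraint (2.2) for $\{x\}$ gives $\max(\alpha,\beta)\ge\pi(x)$ with probability one. The union of the two designs therefore provides the required path between the poles and serves $x$. An inner node of $H_1$ that is served from $x$ has level at most $\beta$, so it is served from $v$ through $H_2$. The case of $H_2$ is symmetric.

*Parallel composition.* Let $H_1$ and $H_2$ both have poles $(u,v)$, and draw the standard scenario of $H$. If $T_u=T_v=0$, give it to both pieces. If $T_v=\lambda>0$, choose $H_i$ with probability proportional to
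$$t_v^\lambda(H_i)-t_v^{\lambda+1}(H_i),\qquad\text{where }t_v^{L+1}=0.$$
The chosen piece receives $(S_u,0,0,\lambda)$, and the other receives $(S_u,\lambda,0,0)$. Treat $T_u>0$ symmetrically.

Each piece's scenario satisfies (4.3), since $m(H_i)\le m(H)$. It also has the standard marginals. For example, the supply of $H_1$ at $v$ is at least $\ell$ with probability
$$s_v^\ell(H)+t_v^\ell(H_2)=s_v^\ell(H_1).$$
Apply the induction hypothesis to both pieces. When $T_v=\lambda>0$, a node of the unchosen piece that is served from $v$ has level at most $\lambda\le S_u$. It is then served from $u$ through the chosen piece. The case $T_u>0$ is symmetric, so the union serves the scenario of $H$.

Finally, for $H=G$ we have $S_o=L$, $S_q=0$ and $T_q\ge\pi(q)$. A design serving this scenario is feasible. ♦

### 4.2 The Complete Graph on Four Nodes

**Lemma 3:** *If $G=K_4$, then every feasible $z$ is roundable.*

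**Proof:** Name the non-root nodes so that $\pi(1)\ge\pi(2)\ge\pi(3)$. We connect them in this order, using type $\pi(k)$ in step $k$ and skipping optional nodes. By nesting, it suffices that after step $k$ the expected use of each arc is at most its capacity in $z^{\pi(k)}$.

*Step 1.* Draw a simple $o$–1 path from a decomposition of a unit flow within $z^{\pi(1)}$. Let $f$ be its vector of arc probabilities. Let $a$ and $b$ be the probabilities of the paths $(o,1)$ and $(o,3,1)$, the only two that miss node 2.

*Step 2.* Put $r=z^{\pi(2)}-f\ge0$, $U=r_{o2}+r_{12}$ and $W=r_{o3}+r_{13}$. The cuts $\{2\}$ and $\{2,3\}$ give
$$U+r_{32}\ge a+b,\qquad U+W\ge a.\tag{4.4}$$

Within the event that the path is $(o,3,1)$, install $(3,2)$ on a subevent of probability $\min(r_{32},b)$. If $r_{32}>b$, also take a subevent of probability $\min(r_{32}-b,W,a)$ within the event that the path is $(o,1)$. There, install $(3,2)$ together with $(o,3)$ or $(1,3)$, chosen in proportion to $r$.

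By (4.4), node 2 remains unreached with probability at most $U$. In that event, install $(o,2)$ or $(1,2)$, chosen in proportion to $r$.

*Step 3.* At most one arc entering node 3 has been installed, and node 3 is reached exactly when there is one. By the cut $\{3\}$, the unused capacity entering node 3 is at least the probability that it is unreached. In that event, install an entering arc chosen in proportion to the unused capacities. All possible tails are already reached with sufficient grade. ♦

### 4.3 Characterizing the Networks

A *block* is a maximal connected subgraph that has no cut node of its own. We call a graph *series-parallel* if it has no $K_4$ minor.

**Theorem 3:** *The following are equivalent for a connected simple graph $G$.*

*(a) $Z^*=Z_{LP}$ for every number of levels and every choice of root, node levels and costs.*

*(b) Every HND instance on $G$ with $Z^*>0$ has gap less than $8/7$.*

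*(c) Every block of $G$ is series-parallel or is $K_4$.*

**Proof:** Clearly (a) implies (b).

*(c) implies (a).* Let $z$ be feasible. Root each block $B$ at its node $o_B$ nearest to $o$. Give every other node $v$ of $B$ the highest level among $v$ and the nodes that $v$ separates from $o$. Any simple path from $o$ to one of these nodes contains an $o_B$–$v$ path in $B$. Hence the restriction of $z$ to $B$ is feasible for these levels.

A block with no $K_4$ minor is two-terminal series-parallel with the ends of any of its edges as poles (Duffin [1965], Eppstein [1992]). So Lemma 2 or Lemma 3 applies to each block. The union of the resulting designs is feasible and satisfies (4.1).

*(b) implies (c).* Consider the following HND instance with primary nodes $o,q$ and secondary nodes $1,2,3$. Its graph is $K_4$ with one edge subdivided.

| Edges | Primary cost | Secondary cost |
|---|---|---|
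| $o1,\ 12,\ 23,\ 3q$ | 1 | 1 |
| $oq$ | 3 | 3 |
| $o2,\ 13$ | 4 | 0 |

Every primary path other than $oq$ costs at least 4. If the primary path is $oq$, then reaching $\{1,3\}$ costs one more unit. Thus $Z^*=4$.

For the relaxation, put primary capacity $1/2$ on each of the directed paths $(o,q)$ and $(o,1,2,3,q)$, and secondary capacity 1 on the free arcs. Node 2 is supplied directly. Nodes 1 and 3 each receive half a unit through $(o,1)$ and half through $(2,3)$. Thus $Z_{LP}\le7/2$, and the gap is at least $8/7$.

Now suppose that a block other than $K_4$ has a $K_4$ minor. It then contains a subdivision of $K_4$. If this subdivision has only four nodes, take a fifth node of the block. By 2-connectivity, it lies on a path that joins two of the four nodes and avoids the other two. Substitute this path for the corresponding edge. In either case, $G$ has the five-node graph as a minor.

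Since $G$ is connected, we can partition $N$ into five connected sets that represent the five nodes. Give the edges inside these sets cost 0. Give one representative of each of the seven edges the costs in the table, and give every other edge cost 4 for both types. Choose one primary node in each of the sets representing $o$ and $q$. The fractional solution extends at no cost, and every design still costs at least 4. So (b) fails. ♦

### 4.4 Summary of Results

The table lists the worst-case gaps. The number of levels is unrestricted except in the fourth row.

| Networks | Worst-case $Z^*/Z_{LP}$ |
|---|---|
| Every block series-parallel or $K_4$ | $1$ |
| Any other network | at least $8/7$ |
| $G-o$ of pathwidth at most $w$ | between $(w+1)/40$ and $9(w+1)$ |
| $G-o$ outerplanar, $L$ levels and optional nodes | between $L/2$ and $2L$ |
| Planar, treewidth at most 3, at most $n$ nodes | $\Theta(\log n)$ |

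## 5. Conclusion

This paper has examined how topology affects the linear programming bound for multi-level network design. On networks of bounded pathwidth, the bound is within a constant factor of the optimum however many levels there are. On series-parallel networks it is exact. Once Wheatstone bridges can be nested inside one another, its worst case has the same order as on general graphs.

Two questions remain open. First, our examples use nonproportional costs, and we have not characterized the networks that are exact under proportional costs. Second, we have not identified all minor-closed classes with bounded gap. Theorem 1 and Section 3.3 suggest a concrete case: is the gap bounded whenever $G-o$ excludes a fixed outerplanar graph as a minor?

## Appendix 1: Proof of Claim in Section 2.2

Let $\mu^\ell(k)$ be the maximum $o'$–$k$ flow value under $z^\ell$. Constraints (2.2) say that $\mu^{\pi(k)}(k)=1$ for every node $k$ of positive level. We process each node $v\in N$ once.

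Compute a maximum $o'$–$v$ flow $f^L$ under $z^L$ by shortest augmenting paths. For $\ell=L-1,\dots,1$, augment $f^{\ell+1}$ to a maximum flow $f^\ell$ under $z^\ell$. An augmenting path stops when it first reaches $v$. Thus no flow leaves $v$, and $f^1\ge\dots\ge f^L$ on the arcs entering $v$.

Replace $z^\ell$ by $f^\ell$ on those arcs. The capacities remain nested, and the total capacity entering $v$ becomes $\mu^\ell(v)$.

We check that no value $\mu^\ell(k)$ decreases. Fix $\ell$, and let $d(X)$ and $d'(X)$ be the old and new capacities entering $X\subseteq N$. Let $Y\ni v$ be an old minimum cut for $v$. The flow $f^\ell$ saturates the arcs entering $Y$ and remains feasible. Hence these arcs keep their capacities, and $Y$ is still a minimum cut for $v$.

Let $X\ni k$. If $v\notin X$, then $d'(X)=d(X)$. If $v\in X$, submodularity gives
$$d'(X)\ \ge\ d'(X\cup Y)+d'(X\cap Y)-d'(Y)\ \ge\ d'(X\cup Y).$$
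An arc with head $v$ that enters $X\cup Y$ also enters $Y$, so its capacity is unchanged. Therefore $d'(X\cup Y)=d(X\cup Y)\ge\mu^\ell(k)$.

Later steps change neither the arcs entering $v$ nor the values $\mu^\ell(v)$. The final solution is thus feasible and trimmed. ♦
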